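\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bdry}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

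\title{\sffamily The linear sum theorem for maximally monotone operators\\
holds in a bornological space exactly when the space is barrelled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein and Yao proved that, in a Banach space, the sum of a maximally monotone
linear relation $A$ and a maximally monotone operator $B$ is maximally monotone
when $\dom A\cap\inte\dom B\neq\varnothing$.

We prove this in every barrelled bornological locally convex space, in
particular in Fr\'echet spaces, in (LF)-spaces and in spaces of distributions.
The theorem also covers $A+L^*BL$ with $A$ on an arbitrary locally convex space,
and the sum is of type (FPV). The later sum theorems of Borwein--Yao and of Yao
extend to barrelled bornological spaces too. Monotone operators on such spaces
need not be locally equicontinuous, and we replace this property by a scalar
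estimate. Conversely, the linear sum theorem fails in every bornological space
that is not barrelled, and in some barrelled space that is not bornological.
\end{abstract}

\section{Introduction}

In what follows $X$ and $Y$ are real Hausdorff locally convex spaces. The
continuous dual of $X$ is $X^*$, the algebraic dual is $X^\#$, and both are
paired with $X$ by $\scal{\cdot}{\cdot}$. An operator $A\colon X\To X^*$ has
graph $\gra A$, domain $\dom A$ and range $\ran A$. A pair
$(x,\xi)\in X\times X^\#$ is \emph{monotonically related} to a set
$G\subseteq X\times X^\#$ if $\scal{x-y}{\xi-\eta}\geq0$ for all $(y,\eta)\in G$.
The operator $A$ is \emph{monotone} if each point of $\gra A$ is monotonically
related to $\gra A$, and \emph{maximally monotone} if, in addition, no other
point of $X\times X^*$ is. It is a \emph{linear relation} if its graph is a
linear subspace. A maximally monotone $A$ is \emph{of type (FPV)} if, whenever
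$U$ is open, convex and meets $\dom A$, each point of $U\times X^*$ that is
monotonically related to $\gra A\cap(U\times X^*)$ belongs to $\gra A$.

We write $\inte C$, $\overline C$, $\bd C$ and $\conv C$ for the interior,
closure, boundary and convex hull of a set $C$. The normal cone operator of a
convex set $C$ is $N_C$, and $\partial f$ is the subdifferential of a convex
function $f$. For a linear subspace $E\subseteq X$, the \emph{restriction} of $A$
is $A_E\colon E\To E^\#\colon x\mapsto\{x^*|_E\mid x^*\in Ax\}$.

The space $X$ is \emph{barrelled} if every closed absorbing absolutely convex set
is a neighbourhood of $0$; equivalently, if every pointwise bounded subset of
$X^*$ is equicontinuous. It is \emph{bornological} if every absolutely convex set
that absorbs all bounded sets is a neighbourhood of $0$. Every metrizable locally
convex space is bornological. Fr\'echet spaces, (LF)-spaces and the spaces
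$\mathcal S'$ and $\mathcal D'$ of distributions have both properties. Our
reference for locally convex spaces is \cite{Sch}.

Rockafellar \cite{Rock70} showed that in a reflexive Banach space the sum of two
maximally monotone operators $A$ and $B$ is maximally monotone if
\begin{equation}\label{e:CQ}
\dom A\cap\inte\dom B\neq\varnothing.
\end{equation}
When $A$ is linear, reflexivity is not needed.

\begin{theorem}[Borwein and Yao]\label{t:BY}
\emph{(See \cite[Theorem~3.1 and Corollary~3.3]{BY}.)}
Let $X$ be a Banach space, and let $A,B\colon X\To X^*$ be maximally monotone
operators satisfying \eqref{e:CQ}. If $A$ is a linear relation, then $A+B$ is
maximally monotone and of type (FPV).
\end{theorem}

In Banach spaces, maximality of the sum was later obtained under two weaker
assumptions on $A$. Borwein and Yao \cite[Theorem~3.3]{BY2} assume that $A$ is of
type (FPV) and that $\dom A$ is star-shaped about a point of $\inte\dom B$. Yao
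\cite[Theorem~3.2]{Yao} assumes that $A+N_{\overline{\dom B}}$ is of type (FPV).
Some assumption on $A$ is necessary: in 2026, Yang \cite{Yang} and then Bo\c t
\cite{Bot} gave nonmaximal sums satisfying \eqref{e:CQ} in nonreflexive Banach
spaces.

We improve Theorem~\ref{t:BY} by weakening the assumption on the space. Parts of
the theory are already available in locally convex spaces. Linear monotone
relations are treated in \cite{VZ}, normal cones in \cite{Voi19}, and
representability of sums and properties needed for a sum theorem in
\cite{Voi16}. Boundedness and equicontinuity are studied in
\cite{Rock69,FHK,Voi14}, and Voisei \cite{Voi12} characterizes barrelled spaces
by a boundedness property of maximally monotone operators. We are not aware of an
earlier version of Theorem~\ref{t:BY} outside Banach spaces.

The proofs in \cite{BY,BY2,Yao} depend on the fact that $B$ maps a neighbourhood
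of each point of $\inte\dom B$ to an equicontinuous set. This is false in
barrelled bornological spaces (Example~\ref{ex:skew}). We use a weaker property.
Call a monotone operator $B$ \emph{tame at} $x_0$ if $x_0$ has a neighbourhood
$W\subseteq\dom B$ with
\[
\sup\{\scal{w-x_0}{w^*}\mid w\in W,\ w^*\in Bw\}<+\infty .
\]
This notion is compatible with translations of the graph. On a barrelled
bornological space, every monotone operator turns out to be tame on the interior
of its domain (Proposition~\ref{p:tame}).

Our main result, Theorem~\ref{t:main}, is that $A+L^*BL$ is maximally monotone
and of type (FPV) whenever $A$ is a maximally monotone linear relation on any
locally convex space $X$, $B$ is maximally monotone on a barrelled bornological
space $Y$, and $L\colon X\to Y$ is continuous and linear with
$L(\dom A)\cap\inte\dom B\neq\varnothing$. The same argument extends the theorems
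of \cite{BY2} and \cite{Yao} to barrelled bornological spaces
(Corollary~\ref{c:FPV}). The result is sharp in three ways.
\begin{itemize}
\item A bornological space satisfies the conclusion of Theorem~\ref{t:BY} if and
only if it is barrelled (Theorem~\ref{t:converse}).
\item The conclusion fails in some barrelled space, even with both operators
linear (Example~\ref{ex:barrelled}).
\item A Mackey space can serve as $Y$ in Theorem~\ref{t:main} if and only if its
monotone operators are tame on the interiors of their domains
(Theorem~\ref{t:exact}).
\end{itemize}
The freedom in the choice of $X$ also yields a parallel sum theorem in
nonreflexive Banach spaces (Corollary~\ref{c:parallel}).

Section~\ref{s:aux} develops the properties of tame operators.
Section~\ref{s:main} contains the sum theorems. Section~\ref{s:more} gives the
Banach space application, the converse results and two open problems.

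\section{Auxiliary Results}\label{s:aux}

The \emph{Fitzpatrick function} of $A\colon X\To X^*$ is the convex function
\[
F_A(x,\xi):=\sup_{(a,a^*)\in\gra A}\big(\scal{x}{a^*}+\scal{a}{\xi}-\scal{a}{a^*}\big)
=\scal{x}{\xi}-\inf_{(a,a^*)\in\gra A}\scal{a-x}{a^*-\xi}.
\]
We allow $\xi\in X^\#$. By the second expression, the following fact holds in
every locally convex space.

\begin{fact}[Fitzpatrick]\label{f:Fitz}
\emph{(See \cite[Corollary~3.9]{Fitz}.)}
If $A$ is maximally monotone, then $F_A\geq\scal{\cdot}{\cdot}$ on $X\times X^*$,
with equality exactly on $\gra A$.
\end{fact}

\begin{fact}[Minty and Rockafellar]\label{f:fd}
\emph{(See \cite[12.8, 12.12, 12.41 and 12.43]{RW}.)}
Let $T$ be a monotone operator on a finite-dimensional Euclidean space $G$.
\begin{enumerate}
\item $T$ is maximally monotone if and only if $T+\mathrm{Id}$ is onto.
\item If $T$ is maximally monotone, then $\gra T$ is closed and
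$\inte\conv\dom T\subseteq\dom T$.
\item If $T$ is maximally monotone and $0\in\inte\dom T$, then $T_E$ is maximally
monotone for every subspace $E\subseteq G$.
\end{enumerate}
\end{fact}

The function $x\mapsto\scal{x}{Bx}$ is not convex in general. After
symmetrization, however, a bound for it passes to convex hulls.

\begin{lemma}[Symmetrization]\label{l:sym}
Let $B\colon X\To X^*$ be monotone with $(0,0)\in\gra B$, and let
$V\subseteq\dom B$ be an absolutely convex neighbourhood of $0$. Define $T$, with
domain $V$, and $S$ by
\[
Tx:=Bx-B(-x),\qquad S:=\{x\in V\mid \scal{x}{x^*}\leq1\ \text{for all }x^*\in Tx\}.
\]
Then $T$ is monotone, $S=-S$, and
\begin{equation}\label{e:sym}
|\scal{x}{y^*}+\scal{y}{x^*}|\leq\scal{x}{x^*}+\scal{y}{y^*},
\qquad\forall (x,x^*),(y,y^*)\in\gra T.
\end{equation}
Moreover, $\scal{y}{b^*}\leq\frac32$ whenever $y\in\frac12\conv S$ and
$b^*\in By$.
\end{lemma}

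\begin{proof}
The operator $T$ is a sum of two monotone operators, and $\gra T=-\gra T$. Hence
$S=-S$. Comparing $(x,x^*)$ with $(y,y^*)$ and with $(-y,-y^*)$ gives
\eqref{e:sym}.

Let $2y=\sum_i\lambda_ix_i$ be a convex combination of points of $S$, and pick
$x_i^*\in Tx_i$. Let $b^*\in By$, pick $c^*\in B(-y)$, and put
$y^*:=b^*-c^*\in Ty$. Since $\scal{-y}{c^*}\geq0$, we have
$\scal{y}{b^*}\leq\scal{y}{y^*}$. By \eqref{e:sym},
\[
2\scal{y}{y^*}+\sum_i\lambda_i\scal{y}{x_i^*}
=\sum_i\lambda_i\big(\scal{x_i}{y^*}+\scal{y}{x_i^*}\big)\leq1+\scal{y}{y^*}
\]
and
\[
\sum_i\lambda_i\scal{y}{x_i^*}
=\tfrac14\sum_{i,j}\lambda_i\lambda_j\big(\scal{x_j}{x_i^*}+\scal{x_i}{x_j^*}\big)
\geq-\tfrac12 .
\]
Thus $\scal{y}{y^*}\leq\frac32$.
\end{proof}

\begin{proposition}[Automatic tameness]\label{p:tame}
If $X$ is barrelled and bornological, then every monotone $B\colon X\To X^*$ is
tame at every point of $\inte\dom B$.
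\end{proposition}

\begin{proof}
Translate so that the point is $0$ and $(0,0)\in\gra B$. Take $V,T,S$ as in
Lemma~\ref{l:sym}. It suffices to show that the absolutely convex set $\conv S$
is a neighbourhood of $0$. As $X$ is bornological, this follows if $S$ contains a
positive multiple of each bounded absolutely convex set $Q\subseteq V$.

Note that $\scal{x}{x^*}\geq0$ on $\gra T$. For fixed $(y,y^*)\in\gra T$,
\eqref{e:sym} gives
\[
|\scal{y}{x^*}|\leq\scal{x}{x^*}+\scal{y}{y^*}+\sup_{q\in Q}|\scal{q}{y^*}|,
\qquad\forall x\in Q,\ x^*\in Tx.
\]
Since $V$ is absorbing, the set
$\{x^*/(1+\scal{x}{x^*})\mid x\in Q,\ x^*\in Tx\}$ is pointwise bounded. It is
therefore equicontinuous, and so uniformly bounded on $Q$. Thus there is
$K\geq1$ with
\[
\scal{q}{x^*}\leq K(1+\scal{x}{x^*}),\qquad\forall q,x\in Q,\ x^*\in Tx.
\]
For $x\in\frac1{2K}Q$, the choice $q=2Kx$ yields $\scal{x}{x^*}\leq1$. Hence
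$\frac1{2K}Q\subseteq S$.
\end{proof}

\begin{example}\label{ex:skew}
Let $X:=\RR^{\NN}\times\RR^{(\NN)}$, where the first factor has the product
topology and the second is the locally convex direct sum. Then $X$ is barrelled
and bornological, and $X^*=\RR^{(\NN)}\times\RR^{\NN}$. The injective linear map
$B(x,y):=(y,-x)$ is skew, hence monotone. Every neighbourhood of $0$ contains a
line, so its image under $B$ is not even pointwise bounded.
\end{example}

The remaining lemmas hold in every locally convex space.

\begin{lemma}\label{l:cone}
Let $B\colon X\To X^*$ be monotone and tame at $x_0$, and let $z\in X$.
\begin{enumerate}
\item There are an open convex neighbourhood $W\subseteq\dom B$ of $x_0$ and
$K\geq0$ such that
\[
\scal{x-z}{x^*}\leq sK\quad\text{whenever }0<s\leq1,\ x\in z+s(W-z),\ x^*\in Bx.
\]
\item If $\xi\in X^\#$ and $F_B(z,\xi)<+\infty$, then $\xi\in X^*$.
\end{enumerate}
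\end{lemma}

\begin{proof}
(i): Assume that $x_0=0$. Choose $\varepsilon>0$ with
$u:=-\varepsilon z\in\dom B$, and $u^*\in Bu$. For $(w,w^*)\in\gra B$,
monotonicity gives
\[
-\varepsilon\scal{z}{w^*}\leq\scal{w}{w^*}+\scal{u-w}{u^*}.
\]
The right side is bounded above for $w$ near $0$. Hence there are $W$ and $K$
for which the assertion holds with $s=1$. Now let $x=z+s(w-z)$ with $0<s<1$ and
$w\in W$, and let $x^*\in Bx$, $w^*\in Bw$. Since $w-x=(1-s)(w-z)$, monotonicity
gives $\scal{x-z}{x^*}=s\scal{w-z}{x^*}\leq s\scal{w-z}{w^*}\leq sK$.

(ii): For $w\in W$ and $w^*\in Bw$ we have
$\scal{w}{\xi}\leq F_B(z,\xi)+\scal{w-z}{w^*}\leq F_B(z,\xi)+K$. A linear
functional that is bounded above on a nonempty open set is continuous.
\end{proof}

In the situation of Lemma~\ref{l:cone}(i), the set
\begin{equation}\label{e:Omega}
\Omega:=\bigcup_{0<s\leq1}\big(z+s(W-z)\big)
\end{equation}
is open and convex, it contains $[x_0,z[$, and $\scal{x-z}{x^*}\leq K$ for all
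$x\in\Omega$, $x^*\in Bx$.

The next proof uses finite-dimensional approximation in the manner of Debrunner
and Flor \cite{DF}. The limit is taken in $X^\#$, and tameness brings it back to
$X^*$.

\begin{lemma}[Restrictions]\label{l:res}
Let $B\colon X\To X^*$ be maximally monotone and tame at $0$, and let $E$ be a
linear subspace of $X$. Then $\gra B_E$ contains every point of $E\times E^\#$
that is monotonically related to it.
\end{lemma}

\begin{proof}
Assume that $(0,0)\in\gra B$. By Lemma~\ref{l:cone}(ii) and maximality,
\begin{equation}\label{e:alg}
\gra B\text{ contains every point of }X\times X^\#\text{ that is monotonically
related to it.}
\end{equation}

\emph{Case 1}: $\dim E<\infty$. Identify $E^\#$ with $E$ through an inner
product, and let $\eta\in E$. Let $G\supseteq E$ be a finite-dimensional subspace
of $X$. Apply Fact~\ref{f:fd}(iii) and (i) to a maximally monotone extension of
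$B_G$. This gives $(x_G,\xi_G)\in E\times G^\#$, monotonically related to
$\gra B_G$, with $\xi_G|_E+x_G=\eta$. From
$0\leq\scal{x_G}{\xi_G}=\scal{x_G}{\eta}-|x_G|^2$ we get $|x_G|\leq|\eta|$ and
$\scal{x_G}{\xi_G}\leq|\eta|^2$. For $(u,u^*)\in\gra B$ with $u\in G$,
\begin{equation}\label{e:gal}
\scal{u}{\xi_G}\leq\scal{x_G}{\xi_G}+\scal{u-x_G}{u^*}.
\end{equation}
Since $\dom B$ is absorbing, $\sup_{G\ni v}|\scal{v}{\xi_G}|<\infty$ for each
$v\in X$. Direct the subspaces $G$ by inclusion, and take an ultrafilter
containing all tails. Along it, $x_G\to x\in E$ and $\xi_G\to\xi\in X^\#$
pointwise. As $E$ is finite-dimensional, $\scal{x_G}{\xi_G}\to\scal{x}{\xi}$. By
\eqref{e:gal} and \eqref{e:alg}, $\xi\in Bx$. Also $\xi|_E+x=\eta$. Hence $B_E$
is maximally monotone by Fact~\ref{f:fd}(i).

\emph{Case 2}: $E$ is arbitrary. Let $(x,\eta)\in E\times E^\#$ be monotonically
related to $\gra B_E$. For each finite-dimensional $G$ with $x\in G\subseteq E$,
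Case~1 gives $b_G^*\in Bx$ with $b_G^*|_G=\eta|_G$. Then
$\scal{u}{b_G^*}\leq\scal{x}{\eta}+\scal{u-x}{u^*}$ for all $(u,u^*)\in\gra B$.
So the net $(b_G^*)$ is pointwise bounded and has a pointwise cluster point
$\xi\in X^\#$. We have $\xi|_E=\eta$, and $\xi\in Bx$ by \eqref{e:alg}.
\end{proof}

We obtain a version for tame operators of Rockafellar's theorem on the domain
\cite{Rock69}.

\begin{lemma}\label{l:dom}
Let $B\colon X\To X^*$ be maximally monotone and tame at some point. Then
$C:=\overline{\dom B}$ is convex, $\inte C=\inte\dom B$, and $B$ is tame at every
point of $\inte C$.
\end{lemma}

\begin{proof}
Assume that $B$ is tame at $0$, and put $D:=\conv\dom B$. Let $x\in\inte D$.
There are $\rho>1$ and a finite-dimensional subspace $E$ with
$\rho x\in\conv\dom B_E$. Since $0$ is interior to $\dom B_E$ in $E$, the point
$x$ is interior to $\conv\dom B_E$ in $E$. Lemma~\ref{l:res} and
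Fact~\ref{f:fd}(ii) give $x\in\dom B$. So $\inte D\subseteq\dom B\subseteq D$,
which implies the first two assertions.

Let $x_1\in\inte C$. Choose $\rho>1$ with $z':=(2\rho-1)x_1\in\dom B$, and let
$z'^*\in Bz'$. Take $K$ and $\Omega$ as in \eqref{e:Omega} for $x_0=0$ and
$z:=\rho x_1$. Then $x_1\in\Omega$ and $x-x_1=2(x-z)+(z'-x)$. Hence
$\scal{x-x_1}{x^*}\leq2K+\scal{z'-x}{z'^*}$ for $x\in\Omega$ and $x^*\in Bx$. The
right side is bounded near $x_1$.
\end{proof}

\begin{lemma}[Behaviour at the boundary]\label{l:blow}
Let $B\colon X\To X^*$ be maximally monotone and tame at $0$, and put
$C:=\overline{\dom B}$. Suppose that $a\in C\setminus\dom B$ and
$a\in\left]w,z\right[$, where $w\in\inte C$ and $z\in X$. Then for each $R>0$
there is a neighbourhood $N$ of $a$ in $E:=\spa\{a,z\}$ such that
\[
N\cap\inte C\subseteq O_R:=\inte\{x\in\dom B\mid\scal{x-z}{x^*}\leq-R
\text{ for all }x^*\in Bx\},
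\]
where the interiors are taken in $X$.
\end{lemma}

\begin{proof}
Fix a Euclidean norm on $E$, and note that $w\in E$. Let
$(y_n,\eta_n)\in\gra B_E$ with $y_n\to a$. The graph of $B_E$ is closed by
Lemma~\ref{l:res} and Fact~\ref{f:fd}(ii), so $|\eta_n|\to\infty$. Let $\nu$ be a
cluster point of $\eta_n/|\eta_n|$. By monotonicity, $\scal{u-a}{\nu}\leq0$ for
all $u\in\dom B_E$. The inequality is strict at the interior point $u=w$. Since
$a-z$ is a positive multiple of $w-a$, we get $\scal{a-z}{\nu}<0$. This holds for
every such $\nu$, so $\scal{y_n-z}{\eta_n}\to-\infty$.

Consequently $a$ has a relatively open neighbourhood $N$ in $E$ such that
$\scal{y-z}{y^*}<-2R$ for all $y\in N$ and $y^*\in By$. Let $x\in N\cap\inte C$.
Choose $s\in\left]0,1\right[$ with $y:=x+s(x-z)\in N\cap\inte C$, and
$y^*\in By$. As $y-z=(1+s)(x-z)$, we have $\scal{x-z}{y^*}<-R$. For
$(u,u^*)\in\gra B$, monotonicity and the identity $y-u=s(u-z)-(1+s)(u-x)$ give
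\[
s\scal{u-z}{u^*}\leq(1+s)\scal{u-x}{u^*}+\scal{y-u}{y^*}.
\]
The operator $B$ is tame at $x$. By Lemma~\ref{l:cone}(i), with both points equal
to $x$, we have $\limsup_{u\to x}\sup_{u^*\in Bu}\scal{u-x}{u^*}\leq0$. Also
$\scal{y-u}{y^*}\to s\scal{x-z}{y^*}<-sR$ as $u\to x$. Hence $x\in O_R$.
\end{proof}

We finish with operators of type (FPV). In Banach spaces, the linear case of
Lemma~\ref{l:FPVex} is due to Simons \cite[Theorem~46.1]{Si}, the case of normal
cones is contained in \cite[Theorem~48.4(d)]{Si}, and Lemma~\ref{l:FPV}(ii)
corresponds to \cite[Lemma~2.12]{BY2}.

\begin{lemma}\label{l:FPVex}
Every maximally monotone linear relation $A\colon X\To X^*$ is of type (FPV). If
$D\subseteq X$ is closed and convex with $\inte D\neq\varnothing$, then $N_D$ is
maximally monotone and of type (FPV).
\end{lemma}

\begin{proof}
Let $U$ be an open convex set that meets the domain of the operator in question.
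Let $(z,z^*)\in U\times X^*$ be monotonically related to the part of the graph
over $U$.

The function $(a,a^*)\mapsto\scal{a-z}{a^*-z^*}$ is convex on $\gra A$, since its
quadratic part is nonnegative. So the set of all $(a,r)$ with
$r\geq\scal{a-z}{a^*-z^*}$ for some $a^*\in Aa$ is convex. It misses the open
convex set $U\times\left]-\infty,0\right[$. A closed hyperplane separating the
two sets is not vertical, because $U$ meets $\dom A$. Hence there is
$y^*\in X^*$ with
\[
\scal{a-z}{a^*-z^*+y^*}\geq\scal{u-z}{y^*},\qquad\forall(a,a^*)\in\gra A,\ u\in U.
\]
Taking $u=z$ shows that $(z,z^*-y^*)\in\gra A$. Taking $a=z$ then shows that
$y^*=0$.

For $N_D$, pick $x_1\in U\cap\inte D$. If $z\notin D$, then $\left]x_1,z\right[$
contains a point $x\in\bd D$. A nonzero $n^*\in N_D(x)$ satisfies
$\scal{z-x}{n^*}>0$, so $\scal{z-x}{z^*-kn^*}<0$ for large $k$, a contradiction.
Thus $z\in D$. Finally $\scal{d-z}{z^*}\leq0$ for $d\in D\cap U$, and hence for
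all $d\in D$. So $z^*\in N_D(z)$. The case $U=X$ gives maximality.
\end{proof}

\begin{lemma}\label{l:FPV}
Let $A\colon X\To X^*$ be of type (FPV), let $U$ be an open convex set that meets
$\dom A$, and let $z\in U$.
\begin{enumerate}
\item There is $(a,a^*)\in\gra A$ with $a\in U$ and $\scal{a-z}{a^*}\leq0$.
\item If $\scal{a-z}{a^*}$ is bounded below on $\gra A\cap(U\times X^*)$, then
$z\in\overline{\dom A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): If $(z,0)\in\gra A$, take this pair. Otherwise apply the definition of type
(FPV) to $(z,0)$.

(ii): Suppose that $(z+2V)\cap\dom A=\varnothing$ for an open absolutely convex
neighbourhood $V$ of $0$. Choose $a_0\in U\cap\dom A$, $y^*\in X^*$ with
$\scal{a_0-z}{y^*}=1$, and $\delta>0$ with $2\delta(a_0-z)\in V$. The set
\[
U':=U\cap\big([z,a_0]+\{v\in V\mid|\scal{v}{y^*}|<\delta\}\big)
\]
is open and convex and contains $z$ and $a_0$. Write a point of $U'\cap\dom A$ as
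$a=z+t(a_0-z)+v$ accordingly. Then $t>2\delta$, so $\scal{a-z}{y^*}>\delta$. For
large $k$, the pair $(z,-ky^*)$ is therefore monotonically related to
$\gra A\cap(U'\times X^*)$. Hence $z\in\dom A$, a contradiction.
\end{proof}

\section{Main Result}\label{s:main}

We first prove a sum theorem for tame operators, with no assumption on the space.
The division into two steps follows Voisei's maximality criterion
\cite{Voi08}. In Step~1, the rescaling is taken from \cite{BY}, and the use of
type (FPV) near a boundary point adapts \cite[Proposition~3.2]{BY2} and
\cite[Proposition~3.1]{Yao}. The lemmas of Section~\ref{s:aux} replace the norm
estimates and the weak$^*$ compactness used in those papers.

\begin{theorem}[Tame sum theorem]\label{t:tame}
Let $A\colon X\To X^*$ be of type (FPV). Let $B\colon X\To X^*$ be maximally
monotone and tame at a point $x_0\in\dom A$, and put $C:=\overline{\dom B}$.
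Suppose that
\begin{equation}\label{e:H}
[x_0,a]\cap\bd C\subseteq\dom A,\qquad\forall a\in\dom A.
\end{equation}
Then $A+B$ is maximally monotone.
\end{theorem}

\begin{proof}
\emph{Step 1}: We show that
\begin{equation}\label{e:NI}
F_{A+B}\geq\scal{\cdot}{\cdot}\quad\text{on }X\times X^*.
\end{equation}
This property is invariant under translations of the graphs, so assume that
$x_0=0$ and $(0,0)\in\gra A\cap\gra B$. Suppose that
$F_{A+B}(z,z^*)<\scal{z}{z^*}$. Since $F_{A+B}$ is convex and vanishes at
$(0,0)$, for $t<1$ close to $1$ we have
\[
F_{A+B}(tz,tz^*)\leq tF_{A+B}(z,z^*)<t^2\scal{z}{z^*}.
\]
By Lemma~\ref{l:dom} we may therefore assume that $z\notin\bd C$. Now replace $B$
by $B-z^*$. We still have $(0,0)\in\gra A$, and there is $\lambda>0$ such that
\begin{equation}\label{e:lambda}
\scal{x-z}{a^*+b^*}\geq\lambda\quad\text{whenever }a^*\in Ax,\ b^*\in Bx.
\end{equation}
Take $W$, $K$ and $\Omega$ from Lemma~\ref{l:cone}(i) and \eqref{e:Omega}. We
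claim that
\begin{equation}\label{e:claim}
\Omega\cap\dom A\subseteq\inte C.
\end{equation}
Otherwise, since $\Omega$ is convex and contains $0$, condition \eqref{e:H}
provides a point $a\in\Omega\cap\dom A\cap\bd C$. As $W\subseteq\inte C$, we have
$a\in\left]w,z\right[$ for some $w\in W$. Fix $a^*\in Aa$.

\emph{Case 1}: $a\in\dom B$. Take $b^*\in Ba$ and a nonzero $n^*\in N_C(a)$. Then
$\scal{w-a}{n^*}<0$, so $\scal{a-z}{n^*}<0$. By maximality, $b^*+kn^*\in Ba$ for
all $k\geq0$. For large $k$ this contradicts \eqref{e:lambda}.

\emph{Case 2}: $a\notin\dom B$. Choose $m\geq1$ with $z/m\in\inte C$, and put
\[
R:=m|\scal{a}{a^*}|+|\scal{z}{a^*}|+1.
\]
For $0<\varepsilon<1/m$ let $\sigma:=1-m\varepsilon$ and
$I:=[\sigma a,\sigma a+\varepsilon z]$. Since
$\sigma a+\varepsilon z=\sigma a+(1-\sigma)z/m$, both endpoints of $I$ lie in
$\inte C$. By Lemma~\ref{l:blow} we can fix $\varepsilon$ so small that
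$I\subseteq O_R$. As $I$ is compact, there is an open convex neighbourhood $V$ of
$0$ such that $U:=I+V\subseteq O_R$ and $|\scal{v}{a^*}|\leq\varepsilon$ for
$v\in V$. Then
\begin{equation}\label{e:small}
|\scal{a-u}{a^*}|\leq\varepsilon R,\qquad\forall u\in U.
\end{equation}
For every $(u,u^*)\in\gra A$,
\[
\scal{u-\sigma a}{u^*}=\sigma\scal{u-a}{u^*}+(1-\sigma)\scal{u}{u^*}
\geq\sigma\scal{u-a}{a^*}.
\]
The right side is bounded on the open convex set
$\{u\mid|\scal{u}{a^*}|<|\scal{a}{a^*}|+1\}$, which contains $0$ and $\sigma a$.
By Lemma~\ref{l:FPV}(ii), $\sigma a\in\overline{\dom A}$, so $U$ meets $\dom A$.
Lemma~\ref{l:FPV}(i) now gives $(u,u^*)\in\gra A$ with $u\in U$ and
\[
0\geq\scal{u-\sigma a-\varepsilon z}{u^*}
=\sigma\scal{u-a}{u^*}+\varepsilon\scal{u-z}{u^*}+(m-1)\varepsilon\scal{u}{u^*}.
\]
By monotonicity and \eqref{e:small},
$\varepsilon\scal{u-z}{u^*}\leq\sigma\scal{a-u}{a^*}\leq\varepsilon R$. Since
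$u\in O_R$, there is $b^*\in Bu$ with $\scal{u-z}{b^*}\leq-R$. Hence
$\scal{u-z}{u^*+b^*}\leq0$, contrary to \eqref{e:lambda}.

This proves \eqref{e:claim}. In particular $\Omega\cap\dom A\subseteq\dom B$. So
if $(a,a^*)\in\gra A$ and $a\in\Omega$, then \eqref{e:lambda} gives
$\scal{a-z}{a^*}\geq-K$, and
\[
\scal{a-tz}{a^*}=t\scal{a-z}{a^*}+(1-t)\scal{a}{a^*}\geq-K,
\qquad\forall t\in\left]0,1\right[.
\]
As $tz\in\Omega$, Lemma~\ref{l:FPV}(ii) yields $tz\in\overline{\dom A}$. Since
$\Omega$ is open, \eqref{e:claim} then yields $tz\in C$. Letting $t\to1$ and
recalling that $z\notin\bd C$, we obtain $z\in\overline{\dom A}\cap\inte C$.

By Lemma~\ref{l:dom}, $B$ is tame at $z$. Take $W'$ and $K'$ from
Lemma~\ref{l:cone}(i) with both points equal to $z$. For $0<s\leq1$, the open
convex set $z+s(W'-z)$ lies in $\dom B$ and meets $\dom A$. Applying
Lemma~\ref{l:FPV}(i) to this set and using \eqref{e:lambda}, we get
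$\lambda\leq sK'$. This is false for small $s$, so \eqref{e:NI} holds.

\medskip
\emph{Step 2}: Take a point of $X\times X^*$ that is monotonically related to
$\gra(A+B)$. We drop the normalization of Step~1 and translate so that this point
is $(0,0)$. Thus $\scal{x}{x^*}\geq0$ on $\gra(A+B)$. Put
\[
\Gamma:=\conv\{(x,x^*,r)\mid(x,x^*)\in\gra(A+B),\ r\geq\scal{x}{x^*}\},
\]
and give $X$ its weak topology and $X^*$ its weak$^*$ topology. Suppose that
$(0,0,0)$ is not in the closure of $\Gamma$. By separation there are
$(y,y^*)\in X\times X^*$, $\mu\geq0$ and $\delta>0$ with
\[
\scal{x}{y^*}+\scal{y}{x^*}-\mu\scal{x}{x^*}\leq-\delta,
\qquad\forall(x,x^*)\in\gra(A+B).
\]
For $t>0$ with $t\mu\leq1$, this and \eqref{e:NI} give
$t^2\scal{y}{y^*}\leq F_{A+B}(ty,ty^*)\leq-t\delta$, which fails for small $t$.

Hence there is a net $(x_i,a_i^*,b_i^*,r_i)$ of convex combinations of quadruples
$(x,a^*,b^*,r)$ with $a^*\in Ax$, $b^*\in Bx$ and $r\geq\scal{x}{a^*+b^*}$, such
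that $x_i\to0$ weakly, $a_i^*+b_i^*\to0$ weak$^*$ and $r_i\to0$. Let
$(u,u^*)\in\gra A$ and $(v,v^*)\in\gra B$. Adding the monotonicity inequalities
for $A$ and $B$ and averaging, we get
\[
r_i\geq\scal{x_i}{u^*+v^*}+\scal{u}{a_i^*+b_i^*}+\scal{v-u}{b_i^*}
-\scal{u}{u^*}-\scal{v}{v^*}.
\]
Therefore $\limsup_i\scal{v-u}{b_i^*}\leq\scal{u}{u^*}+\scal{v}{v^*}$. The set
$\dom B-\dom A$ is absorbing. So, along an ultrafilter containing the tails of
the net, $b_i^*$ converges pointwise to some $\xi\in X^\#$, and
$\scal{v-u}{\xi}\leq\scal{u}{u^*}+\scal{v}{v^*}$. Taking suprema over the two
graphs gives
\[
F_A(0,-\xi)+F_B(0,\xi)\leq0.
\]
Neither term is $-\infty$, so both are finite. By Lemma~\ref{l:cone}(ii),
$\xi\in X^*$. Fact~\ref{f:Fitz} now shows that $-\xi\in A0$ and $\xi\in B0$.
Hence $(0,0)\in\gra(A+B)$.
\end{proof}

\begin{corollary}[Sums with operators of type (FPV)]\label{c:FPV}
Let $A,B\colon X\To X^*$ be maximally monotone, and let
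$x_0\in\dom A\cap\inte\dom B$. Suppose that $X$ is barrelled and bornological or,
more generally, that $B$ is tame at some point.
\begin{enumerate}
\item If $A$ is of type (FPV) and $[x_0,a]\subseteq\dom A$ for all $a\in\dom A$,
then $A+B$ is maximally monotone.
\item If $A+N_{\overline{\dom B}}$ is of type (FPV), then $A+B$ is maximally
monotone.
\item If $A$ is of type (FPV) and $\dom A$ is convex, then $A+B$ is of type
(FPV).
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{p:tame} and Lemma~\ref{l:dom}, $B$ is tame at every point of
$\inte\dom B$. Put $C:=\overline{\dom B}$.

(i): Condition \eqref{e:H} holds, so Theorem~\ref{t:tame} applies.

(ii): The operator $A+N_C$ satisfies \eqref{e:H}, because
$[x_0,a]\cap\bd C\subseteq\{a\}$ for $a\in C$. Moreover $N_C+B=B$ by maximality.
Apply Theorem~\ref{t:tame} to $A+N_C$ and $B$.

(iii): The sum is maximally monotone by (i). We add a normal cone, as in
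\cite[Theorem~44.1]{Si} and \cite{VV}. Let $U$ be an open convex set that meets
$\dom(A+B)$, and let $(z,z^*)\in U\times X^*$ be monotonically related to
$\gra(A+B)\cap(U\times X^*)$. Moving a point of $U\cap\dom(A+B)$ slightly towards
$x_0$, we find $x_1\in U\cap\dom A\cap\inte\dom B$. Choose a closed convex
neighbourhood $V$ of $0$ with $D:=[x_1,z]+V\subseteq U$. Then $D$ is closed and
convex, and $x_1,z\in\inte D$. By Lemma~\ref{l:FPVex} and (i), $N_D+B$ is
maximally monotone. It agrees with $B$ near $x_1$, so it is tame at $x_1$. By (i)
again, $A+(N_D+B)$ is maximally monotone. As $z\in D\subseteq U$, the pair
$(z,z^*)$ is monotonically related to its graph. Hence
$z^*\in Az+N_D(z)+Bz=(A+B)z$.
\end{proof}

\begin{theorem}[Linear sum theorem in locally convex spaces]\label{t:main}
Let $X$ be a locally convex space, let $Y$ be barrelled and bornological, and let
$L\colon X\to Y$ be continuous and linear. Let $A\colon X\To X^*$ be a maximally
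monotone linear relation and $B\colon Y\To Y^*$ a maximally monotone operator
with
\[
L(\dom A)\cap\inte\dom B\neq\varnothing.
\]
Then $A+L^*BL$ is maximally monotone and of type (FPV). In particular,
Theorem~\ref{t:BY} holds in every barrelled bornological space.
\end{theorem}

\begin{proof}
Take $x_0\in\dom A$ with $Lx_0\in\inte\dom B$. By Proposition~\ref{p:tame}, $B$
is tame at $Lx_0$. Since $\scal{x-x_0}{L^*b^*}=\scal{Lx-Lx_0}{b^*}$, the monotone
operator $L^*BL$ is tame at $x_0$.

To see that $L^*BL$ is maximally monotone, translate so that $x_0=0$, and let
$(x,x^*)$ be monotonically related to its graph. Fix $b_0^*\in B0$. Testing
against $(k,L^*b_0^*)$ for $k\in\ker L$ shows that $x^*$ vanishes on $\ker L$. So
$x^*=\eta\circ L$ for some $\eta\in E^\#$, where $E:=L(X)$. The pair $(Lx,\eta)$
is monotonically related to $\gra B_E$. By Lemma~\ref{l:res}, $\eta=b^*|_E$ for
some $b^*\in B(Lx)$. Thus $x^*=L^*b^*\in L^*BLx$.

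Now apply Lemma~\ref{l:FPVex} and Corollary~\ref{c:FPV}(iii) to $A$ and $L^*BL$.
\end{proof}

\begin{remark}\label{r:tame}
The assumption on $Y$ was used only to make $B$ tame at $Lx_0$. For Banach
spaces, parts (i) and (ii) of Corollary~\ref{c:FPV} reduce to
\cite[Theorem~3.3]{BY2} and \cite[Theorem~3.2]{Yao}, and part (iii) is also in
\cite{BY2}.
\end{remark}

\section{Further Consequences}\label{s:more}

We begin with a statement about Banach spaces. Theorem~\ref{t:BY} cannot simply
be applied in $E^*$ here, because $A^{-1}$ need not be maximally monotone as an
operator into $E^{**}$.

\begin{corollary}[Parallel sums]\label{c:parallel}
Let $E$ be a Banach space, $H$ a reflexive Banach space and $P\colon H\to E$ a
bounded linear map. Let $A\colon E\To E^*$ be a maximally monotone linear
relation, and let $B\colon H\To H^*$ be maximally monotone with
$P^*(\ran A)\cap\inte\ran B\neq\varnothing$. Then
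$(A^{-1}+PB^{-1}P^*)^{-1}\colon E\To E^*$ is maximally monotone.
\end{corollary}

\begin{proof}
Let $X$ be $E^*$ with the Mackey topology $\tau(E^*,E)$, so that $X^*=E$. Let
$Y:=H^*$ with its norm. The image under $P$ of the closed unit ball of $H$ is
absolutely convex and weakly compact. Hence $L:=P^*\colon X\to Y$ is continuous,
and $L^*=P$. Apply Theorem~\ref{t:main} to $A^{-1}$ and $B^{-1}$.
\end{proof}

The next theorem settles the question for all bornological spaces, and so for all
normed and all metrizable spaces.

\begin{theorem}[Barrelledness is necessary]\label{t:converse}
For a bornological space $X$ the following are equivalent.
\begin{enumerate}
\item $X$ is barrelled.
\item $A+B$ is maximally monotone whenever $A,B\colon X\To X^*$ are maximally
monotone, $A$ is a linear relation and \eqref{e:CQ} holds.
\item $N_E+\partial f$ is maximally monotone whenever $E$ is a one-dimensional
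subspace and $f\colon X\to\RR$ is a lower semicontinuous convex function whose
subdifferential is maximally monotone and has domain $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} gives (i)$\Rightarrow$(ii). The graph $E\times E^\perp$ of
$N_E$ is linear and maximally monotone, so (ii)$\Rightarrow$(iii).

Suppose that (i) fails. Some closed absorbing absolutely convex set $D$ is not a
neighbourhood of $0$, and so fails to absorb some bounded set $Q$. By separation
there are $q_n\in Q$ and $g_n\in X^*$ with $|g_n|\leq1$ on $D$ and
$\scal{q_n}{g_n}>8^n$. The sequence $(g_n)$ is pointwise bounded, so
$\xi_\alpha:=\sum_n\alpha_n4^{-n}g_n\in X^\#$ is defined for every
$\alpha\in\ell^\infty$. The functionals $\alpha\mapsto\scal{q_n}{\xi_\alpha}$ on
$\ell^\infty$ are continuous, with norm at least $2^n$. By the uniform
boundedness principle, some $\xi:=\xi_\alpha$ is unbounded on $Q$. Hence
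$\xi\notin X^*$, and $\ker\xi$ is dense. The partial sums $s_n\in X^*$ of its
series satisfy $\scal{x}{s_n}=\scal{x}{\xi}+O(4^{-n})$ for each $x$. Define
\[
h_0:=0,\qquad h_n(x):=(1+2^{-n})\scal{x}{s_n}-4^{-n}\quad(n\geq1),
\qquad f:=\sup_{n\geq0}h_n.
\]
For each $x$ we have $h_n(x)=(1+2^{-n})\scal{x}{\xi}+O(4^{-n})\to\scal{x}{\xi}$.
So $f$ is finite, convex and lower semicontinuous, $f\geq\xi$, and $f(0)=0$.

Some term of the sequence $(h_n(x))$ is at least its limit: take $n=0$ if
$\scal{x}{\xi}\leq0$, and $n$ large otherwise. Hence the supremum defining $f(x)$
is attained, and $\dom\partial f=X$.

Let $(z,z^*)$ be monotonically related to $\gra\partial f$. For $v\in X$,
$0<t<1$ and $x_t^*\in\partial f(z+tv)$,
\[
\scal{v}{z^*}\leq\scal{v}{x_t^*}\leq\frac{f(z+v)-f(z+tv)}{1-t}.
\]
Since $f$ is continuous on lines, letting $t\to0$ gives $z^*\in\partial f(z)$.
Thus $\partial f$ is maximally monotone.

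If $x\in\ker\xi$, there is $c>0$ with $h_n(tx)\leq(tc-1)4^{-n}$ for all $n\geq1$
and $t>0$. So $f(tx)=0$ for small $t>0$. Every element of $\partial f(0)$
therefore vanishes on $\ker\xi$, and $\partial f(0)=\{0\}$.

Choose $v\in X$ and $y^*\in X^*$ with $\scal{v}{\xi}=\scal{v}{y^*}=1$, and put
$E:=\RR v$. For $x\in E$, $n^*\in E^\perp$ and $x^*\in\partial f(x)$,
\[
\scal{x}{n^*+x^*}\geq f(x)-f(0)\geq\scal{x}{\xi}=\scal{x}{y^*}.
\]
So $(0,y^*)$ is monotonically related to $\gra(N_E+\partial f)$. But
$y^*\notin E^\perp=(N_E+\partial f)(0)$. Hence (iii) fails.
\end{proof}

The last two results use a skew operator on a dense hyperplane. This device is
modelled on the example of Bueno and Svaiter \cite{BS}, which is built from
Gossez's operator.

\begin{lemma}\label{l:hyper}
Let $e\in X^\#\setminus X^*$, and let $M\colon X\to X^*$ be linear with
$\scal{x}{Mx}=e(x)^2$ for all $x$. Then $M$ and $A:=-M|_{\ker e}$ are maximally
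monotone.
\end{lemma}

\begin{proof}
Both operators are monotone. If $(z,z^*)$ is monotonically related to $\gra M$,
then testing at $z+tv$ and letting $t\to0$ from both sides gives $z^*=Mz$.

Let $(z,z^*)$ be monotonically related to $\gra A$. By polarization,
$\scal{z}{Ma}=-\scal{a}{Mz}$ for $a\in\ker e$. Hence
\[
0\leq\scal{z-a}{z^*+Ma}=\scal{z}{z^*}-\scal{a}{z^*+Mz},\qquad\forall a\in\ker e.
\]
Since $\ker e$ is a dense subspace, $z^*=-Mz$. Then $0\leq\scal{z}{z^*}=-e(z)^2$,
so $z\in\ker e$.
\end{proof}

\begin{example}[Barrelledness alone is not sufficient]\label{ex:barrelled}
Let $X$ be a vector space with Hamel basis $(u_\alpha)_{\alpha<\mathfrak c}$,
where $\mathfrak c=2^{\aleph_0}$. Define $e\in X^\#$ by $e(u_\alpha):=1$. There
are $\mathfrak c$ pairs $(J,g)$ with $J\subseteq\mathfrak c$ countable and
$g\colon J\to\RR$. As $\mathfrak c$ has uncountable cofinality, we can assign to
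them, by recursion, distinct ordinals $\alpha(J,g)$ with
$\sup J<\alpha(J,g)<\mathfrak c$.

Define a bilinear form $m$ on $X$ as follows. For $\beta<\alpha$, let
$m(u_\beta,u_\alpha):=g(\beta)$ if $\alpha=\alpha(J,g)$ and $\beta\in J$, and let
$m(u_\beta,u_\alpha):=0$ otherwise. Put
$m(u_\alpha,u_\beta):=2-m(u_\beta,u_\alpha)$ and $m(u_\alpha,u_\alpha):=1$. Then
$m(x,y)+m(y,x)=2e(x)e(y)$. By construction,
\begin{equation}\label{e:generic}
\text{every linear functional on a subspace of countable dimension is a
restriction of some }m(\cdot,u_\alpha).
\end{equation}
Let $Mx:=m(x,\cdot)$. If $y\neq0$, then \eqref{e:generic} gives $\alpha$ with
$m(y,u_\alpha)\neq2e(y)$, that is, $\scal{y}{Mu_\alpha}\neq0$. So the weak
topology $\sigma(X,M(X))$ is Hausdorff. Give $X$ this topology, so that
$X^*=M(X)$.

If $(Mx_n)$ is linearly independent, then so is $(x_n)$, and \eqref{e:generic}
gives $\alpha$ with $\scal{u_\alpha}{Mx_n}=n$ for all $n$. Hence every pointwise
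bounded subset of $X^*$ is a bounded subset of a finite-dimensional subspace, and
so is equicontinuous. Thus $X$ is barrelled.

For each $x$ there is $\alpha$ with $\scal{u_\alpha}{Mx}=0\neq e(u_\alpha)$, so
$e\notin X^*$. By Lemma~\ref{l:hyper}, $A:=-M|_{\ker e}$ and $B:=M$ are linear
and maximally monotone, and $\dom B=X$. Their sum is the zero map on $\ker e$,
which is not maximally monotone.
\end{example}

Finally, we show that the conclusion of Proposition~\ref{p:tame} is exactly what
Theorem~\ref{t:main} requires of $Y$. Recall that $Y$ is a \emph{Mackey space} if
its topology is $\tau(Y,Y^*)$. Barrelled spaces and bornological spaces are
Mackey spaces.

\begin{theorem}[Tameness is necessary]\label{t:exact}
For a Mackey space $Y$ the following are equivalent.
\begin{enumerate}
\item Every monotone operator on $Y$ is tame at every interior point of its
domain.
\item $A+L^*BL$ is maximally monotone for all $X$, $L$, $A$ and $B$ as in
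Theorem~\ref{t:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Remark~\ref{r:tame} gives (i)$\Rightarrow$(ii). Suppose that (i) fails. After a
translation, there is a monotone $B_0$ on $Y$ that is not tame at $0$, with
$(0,0)\in\gra B_0$ and with a closed absolutely convex neighbourhood
$V\subseteq\dom B_0$ of $0$. Form $T$ and $S$ from $B_0$ as in Lemma~\ref{l:sym}.

If $(v,v^*)\in\gra T$, $0<t<1$ and $x^*\in T(tv)$, then
$\scal{tv}{x^*}\leq t\scal{v}{v^*}$. So $S$ is absorbing, and
$S^\circ:=\{\xi\in Y^\#\mid\xi\leq1\text{ on }S\}$ is absolutely convex and
pointwise compact. By the Hahn--Banach theorem, the polar of $S^\circ$ in $Y$ is
contained in $2\conv S$. If $S^\circ\subseteq Y^*$, this polar is a Mackey
neighbourhood of $0$, and Lemma~\ref{l:sym} makes $B_0$ tame at $0$. Hence there
is $\xi\in S^\circ\setminus Y^*$.

Let $B_1$ be a maximally monotone extension of $T+N_V$. Then $\dom B_1=V$, since
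the normal vectors exclude points outside $V$ as in the proof of
Lemma~\ref{l:FPVex}. If $y\in V$ and $\scal{y}{\xi}=3$, then $y/2\notin S$, so
$\scal{y}{y^*}>2$ for some $y^*\in T(y/2)$. By monotonicity,
\begin{equation}\label{e:two}
\scal{y}{b^*}>2\quad\text{whenever }b^*\in B_1y\text{ and }\scal{y}{\xi}=3.
\end{equation}
As $\xi$ is discontinuous, there is $y_0\in\inte V$ with $\scal{y_0}{\xi}=3$. Put
$B:=B_1(y_0+\cdot)$, so that $0\in\inte\dom B$.

Let $X:=Y\times Y^*$, $L(y,y^*):=y$ and $e:=\frac13\xi\circ L$. Define
$M\colon X\to X^\#$ by
\[
\scal{(v,v^*)}{M(y,y^*)}:=\scal{v}{y^*}-\scal{y}{v^*}+e(y,y^*)\,e(v,v^*).
\]
Then $\scal{x}{Mx}=e(x)^2$, and $M(X)$ separates the points of $X$. Give $X$ the
Mackey topology $\tau(X,M(X))$. Since $y^*\circ L=M(0,y^*)$, the map $L$ is
weakly continuous, and hence continuous for the Mackey topologies. If
$e=M(y,y^*)$, then evaluation on $\{0\}\times Y^*$ gives $y=0$, and then
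$\xi=3y^*\in Y^*$, which is false. So $e\notin X^*$, and $A:=-M|_{\ker e}$ is
maximally monotone by Lemma~\ref{l:hyper}. Also
$0\in L(\dom A)\cap\inte\dom B$.

Put $z:=(-y_0,0)$, so that $e(z)=-1$. For $x\in\ker e$ and $b^*\in B(Lx)$,
\eqref{e:two} gives
\[
\scal{x-z}{-Mx+L^*b^*+Mz}=-e(x-z)^2+\scal{Lx+y_0}{b^*}>-1+2>0.
\]
Thus $(z,-Mz)$ is monotonically related to $\gra(A+L^*BL)$, although
$z\notin\dom A$. Hence (ii) fails.
\end{proof}

Two questions remain.

\begin{problem}
Can the spaces in Theorem~\ref{t:exact} be described in linear-topological terms,
without reference to monotone operators?
\end{problem}

\begin{problem}
In Theorem~\ref{t:main}, can $\inte\dom B$ be replaced by the algebraic interior
of $\conv\dom B$?
\end{problem}

\end{document}
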